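# Sharp Fluctuation Bounds for Temperature Decoupling and Optimal Return Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

When many policies are optimal, estimating an optimal return distribution requires selecting one of them. The temperature decoupling gambit of Jhaveri et al. selects the policy that is uniform on optimal actions, and its return distributions converge. Quantifying this convergence was left open. No rate holds uniformly over Markov decision processes, so we count how often the return distribution can move by $\epsilon$ during annealing. With $m$ actions and discount $\gamma$, the worst-case count in the 1-Wasserstein metric is $1/\epsilon$, up to a logarithm, as long as $\gamma(1+\frac12+\dots+\frac1m)\le1$. Past this threshold it is $\Theta(\epsilon^{-s})$, where $s>1$ is given by an explicit Rényi capacity and grows linearly with the horizon. With two actions, the worst-case number of jumps of size $1/e$ is $(5/4)^{(1+o(1))/(1-\gamma)}$, whereas ordinary entropy regularization makes $O((1-\gamma)^{-2})$. Nevertheless, the gambit cannot be improved upon. The same lower bounds hold for every consistent estimator, under every rule that breaks ties using only the optimal action-values at the current state.

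## 1 Introduction

Optimal policies in a Markov decision process (MDP) share their expected return, but their return distributions can be very different. Distributional reinforcement learning (RL) must therefore choose among them, and its standard control iteration can fail to settle on a choice [3, 4].

Jhaveri, Wiltzer, Shafto, Bellemare, and Meger [6] make this choice through entropy-regularized RL (ERL). Their *temperature decoupling gambit* computes soft action-values at a temperature $\sigma$ and acts at a much larger temperature $\tau$. As both vanish, its policies and return distributions converge. With a uniform reference policy, the limit plays all optimal actions equally often. Unlike the limit of ordinary ERL, it can be read off from the optimal action-values one state at a time [6, Appendix D]. The convergence theorem is qualitative, and [6, Section 6] asks for a quantitative version.

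A rate in $\tau$ that is valid for all MDPs is impossible, because a nearly optimal action looks optimal until the temperature falls below its loss. The usual substitute for a rate, in martingale and ergodic theory, is a bound on the number of $\epsilon$-jumps. Here this number measures how often an assessment of risk must be revised during annealing.

In this work, we determine the worst-case number of jumps of the gambit. It is bounded independently of the state space and of all action gaps. However, it undergoes a phase transition in the discount factor, and it grows exponentially with the horizon. Ordinary ERL has no such transition, and its count is polynomial in the horizon.

We then show that this cost belongs to the gambit's limit. Every consistent method pays it, for every state-by-state tie-breaking rule. Thus the property that makes the limit interpretable also forces exponentially many revisions, and the gambit is optimal in order among all methods with that property.

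## 2 Preliminaries

Fix an integer $m\ge2$, a discount $\gamma\in(0,1)$, and $p\in[1,\infty)$. We write $[m]=\{1,\dots,m\}$ and $H_m=\sum_{a\le m}1/a$, and we let $d_p$ denote the $p$-Wasserstein metric.

### 2.1 Markov Decision Processes and Temperature Decoupling

An MDP has a Borel state space, action set $[m]$, transition kernel $P$, and measurable reward $r$ with $|r|\le1$. We write $(Pf)(x,a)=\int f\,dP_{x,a}$. For a policy $\pi$, we let $\eta^\pi_x$ be the law of the *normalized return*
$$(1-\gamma)\sum_{t\ge0}\gamma^tr(X_t,A_t)\in[-1,1],\qquad X_0=x.$$

The reference policy is uniform throughout, so the coverage assumption of [6] holds. For $\tau>0$, set
$$(\mathcal V_\tau q)(x)=\tau\log\Big(\frac1m\sum_ae^{q(x,a)/\tau}\Big),\qquad(\mathcal G_\tau q)_x(a)\propto e^{q(x,a)/\tau},$$
and let $\mathcal V_0q=\max_aq(\cdot,a)$. For $\sigma\ge0$, let $q^\star_\sigma$ be the fixed point of the $\gamma$-contraction $q\mapsto r+\gamma P\mathcal V_\sigma q$. Then $q^\star=q^\star_0$ and $v^\star=\mathcal V_0q^\star$ are the optimal value functions.

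We denote by $\eta^{\tau,\sigma}_x$ the return distribution of the policy $\mathcal G_\tau q^\star_\sigma$. Ordinary ERL takes $\sigma=\tau$. The gambit takes $\sigma/\tau\to0$, in which case $\eta_x^{\tau,\sigma}$ converges to the return distribution of the uniform policy on optimal actions [6, Section 3].

### 2.2 Jumps

**Definition 2.1.** A family of distributions $(\nu_t)_{t\in I}$, with $I\subset\mathbb R$, has at least $K$ *$\epsilon$-jumps* if there are indices $t_1<t_1'\le t_2<t_2'\le\dots\le t_K<t_K'$ with $d_p(\nu_{t_i},\nu_{t_i'})\ge\epsilon$ for every $i$.

Fix $b>1$; the experiments of [6] use $b=2$. Let $J(\epsilon)$ be the supremum, over all MDPs and states $x$, of the number of $\epsilon$-jumps of $(\eta_x^{\tau,\tau^b})_{0<\tau\le1}$. Let $J^{\rm ERL}(\epsilon)$ be the same supremum for $(\eta_x^{\tau,\tau})_{\tau>0}$.

## 3 Fluctuations of the Temperature Decoupling Gambit

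In this section, we determine the growth of $J(\epsilon)$ in the accuracy (Theorem 3.2) and in the horizon (Theorem 3.3). Both are governed by one function.

**Definition 3.1.** For $s>1$, let $\alpha=s/(s-1)$ and
$$\kappa(s)=\sum_{a=1}^m\big(a^\alpha-(a-1)^\alpha\big)^{1-s}.$$
Also let $\kappa_\infty=\sum_{a=1}^m(a-1)^{a-1}/a^a$, with $0^0=1$.

The function $\kappa$ decreases from $H_m$ to $\kappa_\infty$ (Appendix A). Consider the channel that, on input $k\in[m]$, outputs a uniform element of $[k]$. Its Rényi capacity of order $\alpha$ is $\log\kappa(s)$, and its Shannon capacity is $\log\kappa_\infty$.

**Theorem 3.2.** *The following hold as $\epsilon\to0$, with constants depending only on $m,\gamma,p,b$.*

1. *If $\gamma^pH_m>1$, let $s_\star>1$ be the unique solution of $\gamma^{ps}\kappa(s)=1$. Then*
$$J(\epsilon)\asymp\epsilon^{-ps_\star}.$$
2. *If $\gamma^pH_m\le1$, then $\epsilon^{-p}\lesssim J(\epsilon)\lesssim\epsilon^{-p}\log(1/\epsilon)$.*

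As $\gamma\to1$, the exponent $ps_\star$ is asymptotic to $\log\kappa_\infty/(1-\gamma)$. The next theorem shows that this growth is already visible for jumps of a fixed size.

**Theorem 3.3.** *Let $p=1$, and fix $m$, $b$, and $\epsilon\in(0,1)$. Then*
$$\lim_{\gamma\to1}\,(1-\gamma)\log J(\epsilon)=\log\kappa_\infty\cdot\log(1/\epsilon).$$

In the examples behind Theorem 3.3, the return alternates exponentially often between being almost surely zero and being a fair bet on roughly $\pm\epsilon$, up to events of vanishing probability. Without decoupling, this cannot happen.

**Theorem 3.4.** *For every $\gamma\in(0,1)$ and $\epsilon\in(0,1]$, with $\epsilon_p=(\epsilon/2)^p$,*
$$J^{\rm ERL}(\epsilon)\le\frac{4\log m}{(1-\gamma)^2}\cdot\frac{\log(2/\epsilon_p)}{\epsilon_p}.$$

We prove the upper bounds in Appendix B. The lower bounds are special cases of Theorem 4.2.

### 3.1 A Two-Action Demonstration

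For $m=2$ and $p=1$, the threshold is $\gamma=2/3$ and $\kappa_\infty=5/4$. The polynomial exponents of the jump counts are as follows.

| $\gamma$ | $\le2/3$ | $\sqrt3/2$ | $0.9$ | $0.99$ |
|---|---|---|---|---|
| Gambit | $1$ | $2$ | $\approx2.56$ | $\approx22.6$ |
| Ordinary ERL | $\le1$ | $\le1$ | $\le1$ | $\le1$ |

A simple example explains the threshold. Take a binary tree of depth $h$ whose actions carry tiny losses on widely separated scales. Annealing detects these losses one at a time, and we arrange for it to discard the leaves from left to right. Between detections, the gambit splits its mass evenly among surviving children. The total variation $V_h$ travelled by the leaf distribution satisfies
$$V_h=\tfrac12V_{h-1}+\tfrac12+V_{h-1},$$
so $V_h=(3/2)^h-1$. Leaves influence the return at scale $\gamma^h$, and the product grows precisely when $\gamma>2/3$. By contrast, the uniform distribution on surviving leaves travels at most $h\log2$.

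The sharp exponent needs a better deletion order. View the current stage of annealing as a message. At each node, the stage determines the number $k$ of surviving children, and the policy outputs a uniform element of $[k]$. Fluctuations are large when the trajectory identifies the stage. The worst MDP is therefore a feedback code for the channel above.

## 4 A Lower Bound for Every Consistent Scheme

In this section, we show that changing the schedule, the algorithm, or the tie-breaking rule does not reduce these counts.

**Definition 4.1.** A *tie-breaking rule* is any map $\psi$ sending each $q\in\mathbb R^m$ to a distribution on $\arg\max_aq(a)$. It selects the optimal policy $\pi^\psi_x=\psi(q^\star(x,\cdot))$.

A *$\psi$-consistent scheme* assigns, to each finite MDP with initial state $o$, a sequence $\hat\eta^1,\hat\eta^2,\dots$ of possibly random elements of the $p$-Wasserstein space, such that:

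1. for each $n$, the law of $\hat\eta^n$ is weakly continuous in $P$, the other data being fixed;
2. $d_p(\hat\eta^n,\eta_o^{\pi^\psi})\to0$ in probability.

The first condition is automatic if the scheme accesses $P$ only through sampled transitions and uses a bounded number of them for each $n$. It places no restriction on computation. The gambit, along any sequence with $\tau\to0$ and $\sigma/\tau\to0$, is a consistent scheme for the uniform rule.

Let $J^{\min}(\epsilon)$ be the supremum of all $K$ with the following property: for every $\psi$ and every $\psi$-consistent scheme, there is a finite MDP on which the outputs have at least $K$ $\epsilon$-jumps with probability at least $0.99$. In particular, $J^{\min}\le J$.

**Theorem 4.2.** *Theorems 3.2 and 3.3 hold with $J^{\min}$ in place of $J$.*

The proof is in Appendix C. Above the threshold, the gambit is thus optimal up to a factor independent of $\epsilon$. Together with Theorem 3.4, this also clarifies the comparison in [6, Appendix D]. The limit of ordinary ERL is harder to describe because it depends on more than $q^\star(x,\cdot)$. Some such dependence is necessary for a jump count that is polynomial in the horizon.

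## 5 Related Work

The closest work is [6], which introduced the gambit and proved that it converges. Nonconvergence of distributional control was observed in [3] and is treated further in [4]. For tabular ERL, Müller and Cayci [11] obtain essentially sharp exponential rates with an MDP-dependent exponent. Lu et al. [10] give MDP-dependent bounds for a softmax approximation of the uniform optimal policy. These results describe a fixed MDP as the temperature vanishes. We know of no earlier bound on the fluctuations of these return distributions that is uniform over MDPs.

Our arguments borrow several ideas. Jump counts replace rates in ergodic theory [2, 7]. Forcing a consistent method to revise its answer through successively smaller perturbations is standard in the study of Baire class one functions [8] and in causal discovery [9]. Our trees adapt the feedback scheme of Horstein [5] and the posterior matching principle of Shayevitz and Feder [14]. Rényi capacity goes back to Sibson [15], and Lemma A.1(a) is the one-step form of Arimoto's converse [1, 13] for our channel. We represent Boltzmann policies as in slice sampling [12]. The proof of Theorem 3.4 telescopes a log-partition function, as is common in the analysis of cooling schedules [16].

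What is new here is the reduction of annealing in MDPs to a feedback coding problem, in both directions, together with the potential function that makes the two bounds agree up to constants.

## 6 Discussion

We have quantified the convergence of the temperature decoupling gambit and shown that state-by-state tie-breaking costs exponentially many revisions. These are worst-case results, and our examples have many states and very small action gaps. Large state spaces are unavoidable: with $S$ states, the proof of Lemma B.1 bounds the number of $\epsilon$-jumps of $(\eta_x^{\tau,0})_\tau$ by $2^pS\log m/((1-\gamma)\epsilon^p)$.

Our upper bounds assume a uniform reference policy, and a logarithmic gap remains at and below the threshold. It would be interesting to know how much state-wise action diversity a selection can retain while keeping its jump count polynomial in the horizon.

## References

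[1] S. Arimoto. On the converse to the coding theorem for discrete memoryless channels. *IEEE Trans. Inf. Theory*, 1973.

[2] J. Avigad and J. Rute. Oscillation and the mean ergodic theorem for uniformly convex Banach spaces. *Ergodic Theory Dynam. Systems*, 2015.

[3] M. G. Bellemare, W. Dabney, and R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.

[4] M. G. Bellemare, W. Dabney, and M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.

[5] M. Horstein. Sequential transmission using noiseless feedback. *IEEE Trans. Inf. Theory*, 1963.

[6] Y. Jhaveri, H. Wiltzer, P. Shafto, M. G. Bellemare, and D. Meger. Convergence theorems for entropy-regularized and distributional reinforcement learning. *NeurIPS*, 2025. arXiv:2510.08526.

[7] R. L. Jones, R. Kaufman, J. M. Rosenblatt, and M. Wierdl. Oscillation in ergodic theory. *Ergodic Theory Dynam. Systems*, 1998.

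[8] A. S. Kechris and A. Louveau. A classification of Baire class 1 functions. *Trans. Amer. Math. Soc.*, 1990.

[9] K. T. Kelly and C. Mayo-Wilson. Causal conclusions that flip repeatedly and their justification. *UAI*, 2010.

[10] N. Lu, E. Lee, R. Ao, D. Simchi-Levi, and J. Lu. Optimal value inference for reinforcement learning. arXiv:2609.09981, 2026.

[11] J. Müller and S. Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163, 2024.

[12] R. M. Neal. Slice sampling. *Ann. Statist.*, 2003.

[13] Y. Polyanskiy and S. Verdú. Arimoto channel coding converse and Rényi divergence. *Allerton*, 2010.

[14] O. Shayevitz and M. Feder. Optimal feedback communication via posterior matching. *IEEE Trans. Inf. Theory*, 2011.

[15] R. Sibson. Information radius. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1969.

[16] D. Štefankovič, S. Vempala, and E. Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. *J. ACM*, 2009.

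## A A One-Step Inequality

We first check the monotonicity of $\kappa$. Its first summand is $1$. For $a\ge2$, its $a$th summand is $\exp(-\phi_a(\alpha)/(\alpha-1))$, where
$$\phi_a(\alpha)=\alpha\log a+\log\big(1-(1-1/a)^\alpha\big).$$
The function $\phi_a$ is concave and vanishes at $1$. As $s$ increases, the summand therefore decreases from $1/a$ to $e^{-\phi_a'(1)}=(a-1)^{a-1}/a^a$. In particular, $s_\star$ exists and is unique when $\gamma^pH_m>1$.

Fix $s>1$, put $\beta_s=\kappa(s)^{-1/s}$, and let $\|\cdot\|$ be the $\ell^\alpha$ norm. A *cut* is a sequence of integers $m\ge k_1\ge\dots\ge k_N\ge1$. It splits $w\in[0,\infty)^N$ into *children* $w^1,\dots,w^m$, defined by
$$w^a_j=w_j\,\mathbf 1\{a\le k_j\}/k_j.$$
For $w\ne0$, define
$$\lambda_i=\sum_{j:\,k_j=i}\frac{w_j^\alpha}{\|w\|^\alpha}\quad(i\in[m]),\qquad B(w)=\sum_j\frac{w_j^\alpha}{\|w\|^\alpha}\,w_j,$$
and set $B(0)=0$. Then $\lambda$ is a probability vector, and $B(w)\le\|w\|_\infty\le\|w\|$.

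**Lemma A.1.** *There are a probability vector $\lambda^*$ with positive entries and constants $c\in(0,1)$ and $C,\rho_1>0$, depending only on $m$ and $s$, such that the following hold for every $N$, every $w\ne0$, and every cut.*

*(a) $\beta_s\sum_a\|w^a\|\le\|w\|$.*

*(b) If $\|\lambda-\lambda^*\|_\infty>\rho_1$, then $\beta_s\sum_a\|w^a\|\le(1-c)\|w\|$.*

*(c) If $\|\lambda-\lambda^*\|_\infty\le\rho_1$, then $\min_i\lambda_i\ge c$ and*
$$\beta_s\sum_a\|w^a\|\ge\big(1-C\|\lambda-\lambda^*\|_\infty^2\big)\|w\|,\qquad\beta_s\sum_aB(w^a)\ge(1+c)B(w).$$

*Proof.* We have $\|w^a\|^\alpha=z_a\|w\|^\alpha$, where $z_a=\sum_{i\ge a}\lambda_ii^{-\alpha}$. Let $g_a=a^\alpha-(a-1)^\alpha$, a strictly increasing sequence. Since $g_1+\dots+g_i=i^\alpha$, we have $\sum_ag_az_a=\sum_i\lambda_i=1$. Hölder's inequality gives
$$G(\lambda):=\sum_az_a^{1/\alpha}=\sum_a(g_az_a)^{1/\alpha}g_a^{-1/\alpha}\le\Big(\sum_ag_a^{1-s}\Big)^{1/s}=\frac1{\beta_s}.$$
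This proves (a).

Equality holds exactly at $z_a^*=g_a^{-s}/\kappa(s)$. This corresponds to $\lambda_i^*=i^\alpha(z_i^*-z_{i+1}^*)>0$, with $z^*_{m+1}=0$. Thus $G$ has a unique maximizer on the simplex, the maximizer is interior, and $G$ is smooth near it. The first two claims in (c) follow for small $\rho_1$.

For the last claim, when every $z_a$ is positive,
$$\sum_aB(w^a)=\sum_j\frac{w_j^{\alpha+1}}{\|w\|^\alpha}R_{k_j},\qquad R_i=i^{-\alpha-1}\sum_{a\le i}z_a^{-1}.$$
By Jensen's inequality, $\sum_{a\le i}g_a^s\ge i\cdot i^{(\alpha-1)s}=i^{\alpha+1}$. At $\lambda^*$, we therefore have $\beta_sR_i\ge\kappa(s)^{1/\alpha}>1$ for every $i$. Continuity completes (c), after decreasing $\rho_1$ and $c$. Finally, (b) follows from compactness and uniqueness of the maximizer, after decreasing $c$ again. ∎

We call $w$ a *ramp of length $\ell$* if $0<w_1\le\dots\le w_\ell$ and $w_j=0$ for $j>\ell$. The zero vector is the ramp of length $0$. Because cuts are nonincreasing, the children of a ramp are ramps.

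## B Proofs of the Upper Bounds in Section 3

We couple trajectories of two policies $\pi,\pi'$ from the same state, using common transitions until the first time $T$ at which their actions differ. The normalized returns then differ by at most $2\gamma^T$, so
$$d_p^p(\eta_x^\pi,\eta_x^{\pi'})\le2^p\,\mathbb E\gamma^{pT}.\tag{1}$$
If the actions are coupled maximally at each step, then
$$\mathbb P(T=t)\le\mathbb E^{\pi'}\|\pi_{X_t}-\pi'_{X_t}\|_{\rm TV}.\tag{2}$$
We also use the fact that $\pi'_x\le e^D\pi_x$ implies $\|\pi_x-\pi'_x\|_{\rm TV}\le1-e^{-D}\le D$.

Our first lemma reduces the problem to $\sigma=0$.

**Lemma B.1.** *Let $\epsilon\le1$ and $\theta\in(0,1/3)$. Put $L=2^{p+1}\log m/(1-\gamma)^2$, and define $\bar\tau<1$ by $L\bar\tau^{b-1}=(\theta\epsilon)^p$. In any sequence of $\epsilon$-jumps of $(\eta_x^{\tau,\tau^b})_{\tau\le1}$, all but at most*
$$1+(b+1)L\epsilon^{-p}\log(1/\bar\tau)$$
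*lie in $(0,\bar\tau]$ and are $(1-2\theta)\epsilon$-jumps of $(\eta_x^{\tau,0})_\tau$.*

*Proof.* The value $\mathcal V_\sigma q$ is the maximum, over action distributions, of the mean of $q$ minus $\sigma$ times the KL divergence to the uniform distribution. This divergence lies in $[0,\log m]$. By contraction,
$$\|q^\star_\sigma-q^\star_{\sigma'}\|_\infty\le|\sigma-\sigma'|\log m/(1-\gamma).$$
Since $\mathcal G_\tau q'\le e^{2\|q-q'\|_\infty/\tau}\mathcal G_\tau q$, (1) and (2) give
$$d_p^p(\eta_x^{\tau,\sigma},\eta_x^{\tau,\sigma'})\le L|\sigma-\sigma'|/\tau.\tag{3}$$

Next fix $q$ and a state, let $\Delta_a=\max q-q(a)$, and put $Z(\tau)=\sum_ae^{-\Delta_a/\tau}\in[1,m]$. The entropy of $\mathcal G_\tau q$ equals $\mathbb E\Delta/\tau+\log Z$. Hence
$$\frac{d\log Z}{d\log\tau}=\frac{\mathbb E\Delta}{\tau}\le\log m.\tag{4}$$
For $\tau'<\tau$, we have $\mathcal G_{\tau'}q\le(Z(\tau)/Z(\tau'))\,\mathcal G_\tau q$. Their total variation distance is thus at most $\log(Z(\tau)/Z(\tau'))\le\log m\cdot\log(\tau/\tau')$.

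For $\tau\le1$, we also have $(\tau^b-\tau'^b)/\tau\le b\log(\tau/\tau')$. Adding the two total variation bounds, we obtain
$$d_p^p(\eta_x^{\tau,\tau^b},\eta_x^{\tau',\tau'^b})\le(b+1)L\log(\tau/\tau').$$
This bounds the number of jumps within $[\bar\tau,1]$. At most one jump straddles $\bar\tau$. For the others, (3) shows that setting $\sigma=0$ moves each endpoint by at most $\theta\epsilon$. ∎

The second lemma reduces an arbitrary MDP to a recursion on ramps. Given a ramp and a cut, write $\Gamma=\sum_{a\ge2}\|w^a\|_\infty$. Note that $\Gamma\le m\|w\|_\infty$.

**Lemma B.2.** *Let $\tau_1\ge\dots\ge\tau_{N+1}>0$. There are Markov couplings of $\mathcal G_{\tau_j}q^\star$ and $\mathcal G_{\tau_{j+1}}q^\star$, with separation times $T_j$, that have the following property. Suppose $\beta\in(0,1]$, and suppose $\Psi_0,\Psi_1,\dots$ are nonnegative functions satisfying*
$$\Psi_{h+1}(w)\ge\Gamma+\beta\sum_a\Psi_h(w^a)\tag{5}$$
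*for all ramps and cuts. Then, for every initial state, every ramp $w$, and every $h$,*
$$\sum_{j=1}^Nw_j\,\mathbb E[\beta^{T_j};T_j<h]\le\Psi_h(w).$$

*Proof.* At a given state, rank the actions so that their gaps under $q^\star$ satisfy $0=\Delta_1\le\dots\le\Delta_m$, breaking ties by index. Put $K(t)=\#\{a:\Delta_a\le t\}$. Let $S_\tau$ have density proportional to $K(t)e^{-t/\tau}$ on $[0,\infty)$. A uniform element of $[K(S_\tau)]$ equals $a$ with probability proportional to
$$\int_{\Delta_a}^\infty e^{-t/\tau}\,dt=\tau e^{-\Delta_a/\tau}.$$
It therefore has law $\mathcal G_\tau q^\star$.

These densities have monotone likelihood ratios. Realizing every $S_\tau$ as a quantile of one uniform variable thus makes $S_\tau$ nondecreasing in $\tau$. So $k_j=K(S_{\tau_j})$ is nonincreasing in $j$. The construction is measurable in the state, and we repeat it independently at each time step.

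In the $j$th coupling, the first policy draws $a$ uniformly from $[k_j]$. The second copies $a$ if $a\le k_{j+1}$, and otherwise draws uniformly from $[k_{j+1}]$. Its action is uniform on $[k_{j+1}]$, as required. With $\Phi_j^h(x)=\mathbb E_x[\beta^{T_j};T_j<h]$, we get
$$\sum_jw_j\Phi_j^{h+1}(x)\le\mathbb E\sum_a\sum_jw_j^a\Big(\mathbf 1\{a>k_{j+1}\}+\beta(P\Phi_j^h)(x,a)\Big),$$
where the expectation is over $(k_j)$.

For each $a\ge2$, at most one $j$ satisfies $k_{j+1}<a\le k_j$. For $a=1$, none does. The indicator terms therefore sum to at most $\Gamma$. The claim follows from (5) by induction, starting from $\Phi^0_j=0$. ∎

To bound a number $K$ of jumps, we list their endpoints in decreasing order and apply Lemma B.2 with $N=2K-1$ and $w=(1,\dots,1)$.

*Proof of the upper bounds in Theorem 3.2.* By Lemma B.1 with $\theta=1/4$, it suffices to treat $\sigma=0$, at an additive cost of $O(\epsilon^{-p}\log(1/\epsilon))$. Let $\beta=\gamma^p$.

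Suppose $\beta H_m>1$ and take $s=s_\star$, so that $\beta=\beta_s$. We claim that (5) holds with every $\Psi_h$ equal to
$$\Psi(w)=\frac m{c^2}\Big(\frac2c\|w\|-B(w)\Big)\ge0.$$
This is trivial for $w=0$. In case (b) of Lemma A.1,
$$\Psi(w)-\beta\sum_a\Psi(w^a)\ge\frac m{c^2}\big(2\|w\|-B(w)\big)\ge m\|w\|\ge\Gamma.$$
In case (c), the same difference is at least $(m/c)B(w)$, by (a) and (c). Every index with $k_j\ge2$ precedes every index with $k_j=1$. Since $w$ is nondecreasing on its support,
$$B(w)\ge\lambda_1\max_{j:\,k_j\ge2}w_j\ge c\,\Gamma/m.$$
This proves the claim.

Letting $h\to\infty$ and using (1), any $K$ $\epsilon$-jumps satisfy $K\epsilon^p\le2^p(2m/c^3)(2K)^{1/\alpha}$. As $1-1/\alpha=1/s_\star$, we conclude that $K\lesssim\epsilon^{-ps_\star}$.

Now suppose $\beta H_m\le1$. Since $\|w^a\|_\infty\le\|w\|_\infty/a$, the functions $\Psi_h(w)=hm\|w\|_\infty$ satisfy (5). Hence $K\epsilon^p\le2^p(hm+K\beta^h)$. Choosing $h=O(\log(1/\epsilon))$ with $2^p\beta^h\le\epsilon^p/2$ finishes the proof. ∎

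*Proof of the upper bound in Theorem 3.3.* Fix $\theta\in(0,1/3)$ and $s>1$. The number of jumps discarded by Lemma B.1 is polynomial in $1/(1-\gamma)$, and $\bar\tau\to0$ as $\gamma\to1$. Let $K$ be the number of remaining jumps.

The suboptimality of a policy is its expected discounted sum of action gaps. By (4), the mean of $\eta_{x'}^{\tau,0}$ is therefore within $\tau\log m$ of $(1-\gamma)v^\star(x')$, at every state $x'$.

Let $Y\sim\eta_{x'}^{\tau,0}$ and $Y'\sim\eta_{x'}^{\tau',0}$ be independent, with $\tau,\tau'\le\bar\tau$. Since $|y-y'|\le1-yy'$ on $[-1,1]^2$, for $\gamma$ close to $1$ we have
$$\mathbb E|Y-Y'|\le1-\mathbb EY\,\mathbb EY'\le1+\tfrac14(\mathbb EY-\mathbb EY')^2\le1+\theta.$$
Run the coupling of Lemma B.2 for $h$ steps, and continue the trajectories independently. Each remaining jump then satisfies
$$(1-2\theta)\epsilon\le2\,\mathbb P(T_j<h)+(1+\theta)\gamma^h.$$
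Take the least $h$ with $(1+\theta)\gamma^h\le(1-3\theta)\epsilon$. Then $\mathbb P(T_j<h)\ge\theta\epsilon/2$.

By Lemma A.1(a), the functions $\Psi_h(w)=hm\,\kappa(s)^{h/s}\|w\|$ satisfy (5) with $\beta=1$. Thus $K\theta\epsilon/2\le hm\,\kappa(s)^{h/s}(2K)^{1/\alpha}$, which gives $K\le(4hm/(\theta\epsilon))^s\kappa(s)^h$. Consequently,
$$\limsup_{\gamma\to1}\,(1-\gamma)\log J(\epsilon)\le\log\kappa(s)\cdot\log\frac{1+\theta}{(1-3\theta)\epsilon}.$$
Let $\theta\to0$ and $s\to\infty$. ∎

*Proof of Theorem 3.4.* Put $\Delta=v^\star-q^\star\ge0$ and $u_\tau=(v^\star-\mathcal V_\tau q^\star_\tau)/\tau$. Since $0\le\mathcal V_0q-\mathcal V_\tau q\le\tau\log m$, we have $0\le u_\tau\le\log m/(1-\gamma)$. The ERL policy is
$$\pi^\tau_x(a)=\tfrac1m\exp\big(u_\tau(x)-\Delta(x,a)/\tau-\gamma(Pu_\tau)(x,a)\big).$$
Hence $u_\tau$ is the fixed point of the monotone contraction $u\mapsto-\log\big(\frac1m\sum_ae^{-\Delta/\tau-\gamma Pu}\big)$. This map increases as $\tau$ decreases.

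For $\tau'<\tau$, it follows that $D=u_{\tau'}-u_\tau\ge0$ and
$$\log\frac{\pi_x^{\tau'}(a)}{\pi_x^\tau(a)}\le D(x)-\gamma(PD)(x,a)\le D(x).$$
So the policies are within $D(x)$ in total variation at $x$. The mean of the left side under $\pi_x^{\tau'}$ is a KL divergence, hence nonnegative. Therefore $\gamma^tD(X_t)$ is a supermartingale under $\pi^{\tau'}$. By (1) and (2), for every $h$,
$$2^{-p}d_p^p(\eta_x^{\tau,\tau},\eta_x^{\tau',\tau'})\le\sum_{t<h}\gamma^t\,\mathbb E^{\pi^{\tau'}}D(X_t)+\gamma^h\le hD(x)+\gamma^h.$$

Take $h=\lceil\log(2/\epsilon_p)/(1-\gamma)\rceil\le2\log(2/\epsilon_p)/(1-\gamma)$. Each $\epsilon$-jump then increases $u_\tau(x)$ by at least $\epsilon_p/(2h)$. The total increase is at most $\log m/(1-\gamma)$, and the bound follows. ∎

## C Proofs for Section 4

Since $J^{\min}\le J$, it remains to prove the lower bounds for $J^{\min}$. This completes Theorems 3.2, 3.3, and 4.2. Throughout, $\beta=\gamma^p$.

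### C.1 From Trees to MDPs

A *deadline tree* with $N$ stages is a finite rooted tree in which each inner node $y$ has children $y1,\dots,ym$. Each node has a deadline $\ell(y)\in\{0,\dots,N\}$. The root has deadline $N$, and
$$\ell(y)=\ell(y1)\ge\ell(y2)\ge\dots\ge\ell(ym).$$
For $j\in[N]$, the *stage-$j$ walk* starts at the root and repeatedly moves to a uniformly chosen child with deadline at least $j$. Let $w_j^y$ be the probability that it visits $y$, and let $|y|$ be the depth of $y$.

Fix labels $\xi_0,\dots,\xi_N\in\{0,1\}$. Let $\nu_j$ be the law of $\pm\xi_{\ell(Y)}\gamma^{|Y|+2}$, where $Y$ is the leaf reached at stage $j$ and the sign is independent and fair. Its $p$th absolute moment is
$$\mu_j=\sum_{y\text{ leaf}}\beta^{|y|+2}\,w_j^y\,\xi_{\ell(y)}.\tag{6}$$
Distinct points $z,z'$ of $\{0\}\cup\{\pm\gamma^t:t\in\mathbb N\}$ satisfy $|z-z'|\ge(1-\gamma)\max(|z|,|z'|)$. Therefore
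$$d_p^p(\nu_j,\nu_{j+1})\ge(1-\gamma)^p|\mu_j-\mu_{j+1}|.\tag{7}$$
For $p=1$, the factor $1-\gamma$ can be dropped, because $|z|$ is 1-Lipschitz.

**Lemma C.1.** *For every labelled deadline tree,*
$$J^{\min}(\epsilon)\ge\#\{j<N:d_p(\nu_j,\nu_{j+1})>\epsilon\}.$$
*The same holds if the walk starts at a uniformly chosen root of a finite collection of such trees.*

*Proof.* **Step 1: a family of MDPs.** Let $\delta\in[0,1]^{N-1}$, and put $\delta_0=1$ and $\delta_N=0$. The states are an initial state $o$, all pairs $(y,\varsigma)$ of a node and a permutation of $[m]$, and three absorbing states with rewards $-1,0,1$. All other rewards are zero. To *enter* $y$ means to move to $(y,\varsigma)$ with $\varsigma$ uniform. The transitions are as follows.

- At $o$, every action enters the root, or a uniformly chosen root.
- At an inner state $(y,\varsigma)$, action $\varsigma(1)$ enters $y1$. For $a\ge2$, action $\varsigma(a)$ moves to the state with reward $-1$ with probability $\delta_{\ell(ya)}$, and otherwise enters $ya$.
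- At a leaf $y$, if $\xi_{\ell(y)}=0$, every action moves to the absorbing state with reward $0$. Otherwise, every action moves to the states with rewards $\pm1$ with equal probability.

The optimal value is zero at every nonabsorbing state. Thus, at an inner node, $\varsigma(a)$ is optimal exactly when $a=1$ or $\delta_{\ell(ya)}=0$.

Say that $\delta$ has *stage $j$* if $\delta_i>0$ exactly for $i<j$. In that case, at a node with $\ell(y)\ge j$, action $\varsigma(a)$ is optimal exactly when $\ell(ya)\ge j$.

**Step 2: every rule produces the same walk.** At an inner state $(y,\varsigma)$, the vector of optimal action-values is $\tilde q\circ\varsigma^{-1}$, where $\tilde q$ depends only on $y$. Averaged over $\varsigma$, the policy $\pi^\psi$ selects the action associated with child $a$ with probability
$$\frac1{m!}\sum_\varsigma\psi(\tilde q\circ\varsigma^{-1})\big(\varsigma(a)\big).$$
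If $a$ and $a'$ both maximize $\tilde q$, replacing $\varsigma$ by $\varsigma\circ(a\ a')$ leaves $\tilde q\circ\varsigma^{-1}$ unchanged. So all optimal children are equally likely. Since the permutations are drawn independently, $\pi^\psi$ follows the stage-$j$ walk whenever $\delta$ has stage $j$. Absorption from leaf $y$ occurs at time $|y|+2$, so $\eta_o^{\pi^\psi}=\nu_j$.

**Step 3: forcing the revisions.** Fix a $\psi$-consistent scheme and $\theta>0$. The set
$$O_j(n)=\big\{\delta:\mathbb P_\delta\big(d_p(\hat\eta^n,\nu_j)<\theta\big)>1-0.01/N\big\}$$
is open in $[0,1]^{N-1}$, by continuity and the portmanteau theorem.

The vector $\delta=0$ has stage $1$, so consistency places it in some $O_1(n_1)$. Suppose $\delta$ has stage $j<N$ and lies in $\bigcap_{i\le j}O_i(n_i)$. Make $\delta_j$ positive, but small enough to remain in this intersection. The new vector has stage $j+1$. By consistency, it lies in $O_{j+1}(n_{j+1})$ for some $n_{j+1}>n_j$.

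For the final vector, a union bound shows that $d_p(\hat\eta^{n_j},\nu_j)<\theta$ for all $j$ with probability at least $0.99$. Taking $\theta$ small proves the lemma. ∎

### C.2 The Lower Bounds in Theorem 3.2

*Proof of part 2.* Use $N-1$ trees of depth one. In tree $i$, child $1$ has deadline $N$ and the other children have deadline $i$. Set $\xi_N=0$ and all other labels to $1$. Then
$$\mu_j=\beta^3\,\frac{m-1}m\cdot\frac{N-j}{N-1}.$$
By (7), every consecutive distance is $\gtrsim N^{-1/p}$. Apply Lemma C.1 with $N$ a small multiple of $\epsilon^{-p}$. ∎

*Proof of part 1.* Take $s=s_\star$, so that $\beta=\beta_s$. For a nonzero ramp, let $\rho(w)=\|w\|_\infty^\alpha/\|w\|^\alpha$. With the constants of Lemma A.1, fix $\rho_0\in(0,\min(\rho_1,1))$ such that $C\rho_0^{1/s}\le c$.

**Step 1: the tree.** Attach the ramp $(1,\dots,1)\in\mathbb R^N$ to the root. A node with ramp $w$ of length $\ell$ receives deadline $\ell$. It is a leaf if $\rho(w)\ge\rho_0$. Otherwise, for $a=2,\dots,m$, let $\ell_a$ be the largest integer in $\{0,\dots,\ell\}$ such that
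$$\sum_{j\le\ell_a}\frac{w_j^\alpha}{\|w\|^\alpha}\le\sum_{i\ge a}\lambda_i^*.$$
Split $w$ using the cut $k_j=1+\#\{a\ge2:j\le\ell_a\}$, and attach $w^a$ to child $a$.

Each sum on the left falls short of its target by at most $\rho(w)$. Hence $\|\lambda-\lambda^*\|_\infty\le\rho(w)$, and Lemma A.1(c) applies. In particular, all children are nonzero.

Each child $a\ge2$ has length $\ell_a<\ell$. Child $1$ has length $\ell$ and the same maximum as $w$, while $\|w^1\|^\alpha\le(1-c/2)\|w\|^\alpha$. So every step either shortens the ramp or multiplies $\rho$ by at least $(1-c/2)^{-1}$. Since $\rho\ge1/N$, the tree is finite. It is a deadline tree, and by induction the ramp at $y$ is the vector $w^y$ of visiting probabilities.

**Step 2: the total gain.** At an inner node, with $\rho=\rho(w)<\rho_0$,
$$cB(w)\ge c\rho\|w\|_\infty=c\rho^{1+1/\alpha}\|w\|\ge C\rho^2\|w\|.$$
The growth of $B$ therefore pays for rounding the cut. By Lemma A.1(c),
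$$\beta\sum_a\big(\|w^a\|+B(w^a)\big)\ge\|w\|+B(w).\tag{8}$$
At a leaf with deadline $\ell$, we have $\|w\|+B(w)\le2\rho_0^{-1/\alpha}w_\ell$. Define
$$F_j=\sum_{y\text{ leaf}:\ \ell(y)=j}\beta^{|y|}w_j^y.$$
Iterating (8) from the root gives $\sum_jF_j\ge2c_0N^{1/\alpha}$, where $c_0=\rho_0^{1/\alpha}/4$.

**Step 3: many stages contribute.** For any $I\subset[N]$, apply Lemma A.1(a) to the vectors $\mathbf 1_Iw^y$ throughout the tree. This gives
$$\sum_{j\in I}F_j\le\sum_{y\text{ leaf}}\beta^{|y|}\|\mathbf 1_Iw^y\|\le|I|^{1/\alpha}.$$
Take $I=\{j:F_j\ge c_0N^{-1/s}\}$. The indices outside $I$ contribute at most $c_0N^{1/\alpha}$ to $\sum_jF_j$. Hence $|I|\ge c_0^\alpha N$.

**Step 4: the labels.** By (6), $\mu_j-\mu_{j+1}$ equals $\beta^2F_j\xi_j$ plus a function of $\xi_{j+1},\dots,\xi_N$. Choosing the labels in decreasing order, we can therefore ensure that $|\mu_j-\mu_{j+1}|\ge\beta^2F_j/2$ for every $j<N$. By (7), at least $c_0^\alpha N-1$ indices satisfy
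$$d_p^p(\nu_j,\nu_{j+1})\ge\tfrac12(1-\gamma)^p\beta^2c_0\,N^{-1/s}.$$
Apply Lemma C.1 with $N$ a small multiple of $\epsilon^{-ps_\star}$. ∎

### C.3 The Lower Bound in Theorem 3.3

*Proof.* Let $Q_a=(a-1)^{a-1}/(a^a\kappa_\infty)$ for $a\in[m]$, and set $Q_{m+1}=0$. This sequence is strictly decreasing. So $\lambda_k=k(Q_k-Q_{k+1})$ defines a positive probability vector. Telescoping gives
$$\sum_{k\ge a}\frac{\lambda_k}k=Q_a,\qquad\frac1k\sum_{a\le k}\log\frac1{kQ_a}=\log\kappa_\infty\qquad(a,k\in[m]).\tag{9}$$

**Step 1: the tree.** Take the complete $m$-ary tree of depth $h$. To each node $y$ we attach a number $t_y\in(0,1]$ and a positive nondecreasing step function $f_y$ on $(0,t_y]$. At the root, $t_y=1$ and $f_y=1$.

At an inner node, choose $t_y=t_{y1}>\dots>t_{ym}>0$ so that $(0,t_{ya}]$ carries the fraction $\sum_{k\ge a}\lambda_k$ of $\int f_y$. Put
$$k_y(u)=\#\{a:t_{ya}\ge u\},\qquad f_{ya}=f_y/k_y\ \text{ on }(0,t_{ya}].$$
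By (9), $\int f_{ya}=Q_a\int f_y$. For large $h$, take $N=\lfloor\kappa_\infty^he^{-h^{2/3}}\rfloor$ stages and deadlines $\ell(y)=\lfloor Nt_y\rfloor$.

**Step 2: the leaf identifies the stage.** Fix $j\in[N]$, put $u=j/N$, and let $Y_0,\dots,Y_h$ be the stage-$j$ walk. Define
$$Z_i=\log\frac{f_{Y_i}(u)}{\int f_{Y_i}}.$$
Given the past, the next increment is $-\log(kQ_a)$, where $k=k_{Y_i}(u)$ and $a$ is uniform on $[k]$. The increments are bounded, and by (9) they have conditional mean $\log\kappa_\infty$. Since $Z_0=0$, Chebyshev's inequality gives
$$\mathbb P(Z_h\le\log N)\le C_mh^{-1/3},$$
with $C_m$ depending only on $m$.

Because $f_{Y_h}$ is nondecreasing, $(t_{Y_h}-u)f_{Y_h}(u)\le\int f_{Y_h}$. Hence $0\le t_{Y_h}-u\le e^{-Z_h}$. It follows that $\ell(Y_h)=j$ with probability at least $1-C_mh^{-1/3}$.

**Step 3: alternating labels.** Set $\xi_j=j\bmod2$. By (6) and the remark after (7), every $j<N$ satisfies
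$$d_1(\nu_j,\nu_{j+1})\ge\gamma^{h+2}\big(1-2C_mh^{-1/3}\big).$$
Fix $\epsilon'\in(\epsilon,1)$, and take the largest $h$ with $\gamma^{h+2}\ge\epsilon'$. As $\gamma\to1$, we have $(1-\gamma)h\to\log(1/\epsilon')$, and all these distances eventually exceed $\epsilon$. Lemma C.1 then gives $J^{\min}(\epsilon)\ge N-1$. Therefore
$$\liminf_{\gamma\to1}\,(1-\gamma)\log J^{\min}(\epsilon)\ge\log\kappa_\infty\cdot\log(1/\epsilon').$$
Letting $\epsilon'\downarrow\epsilon$ completes the proof. ∎
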